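\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\wt}{{\rm wt_R}}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\Rel}{Rel}

\begin{document}

\title{Optimal higher generalized matrix weights for universal security on wire-tap networks with short packets}
\author{Claude}
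\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a source that sends $n$ packets of length $m$ over a linearly coded network. Mart\'inez-Pe\~nas and Matsumoto found the largest number of wire-tapped links against which a universal linear scheme can completely hide $\ell$ symbols. Their theorem does not say how slowly information can be made to leak beyond that number. In this work, we answer this question exactly for the first $r$ leaked symbols, over every finite field $\F_q$, when $n \leq \ell \leq (m-1)n$ and $n$ is large in terms of $q$, $m$ and $r$. In this range, every linear scheme reveals $j$ symbols to some $jm - \lceil j\ell/n \rceil + 1$ links, and one scheme forces the adversary to use that many links for all $j \leq r$ simultaneously. The case $j=1$ is the known formula. When $n$ divides $\ell$, it suffices that $n \geq 7r^4m^2$, for any $q$, and the exponent of $m$ cannot be lowered. We obtain the corresponding optimum for linear schemes that also correct errors and erasures.
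\end{abstract}

\section{Introduction}

Information leakage to an adversary who wire-taps a linearly coded network was first studied in \cite{cai}. Silva and Kschischang \cite{silva} showed that rank-metric outer codes give universal security, that is, security for every choice of the network code. For codes that are linear over $\F_{q^m}$, the worst-case leakage was expressed in \cite{rgrw} through relative generalized rank weights.

Mart\'inez-Pe\~nas and Matsumoto \cite{source} extended this description to all $\F_q$-linear schemes by means of relative generalized matrix weights (RGMWs). Using Delsarte's maximum rank distance (MRD) codes \cite{delsarte}, they deduced the following optimum for noiseless networks \cite[Theorem 4]{source}. With $n$ packets of length $m$ and a message of $\ell$ symbols, the best linear scheme leaks nothing to
\begin{equation} \label{eq known}
t = \min\{m,n\} - \left\lceil \ell / \max\{m,n\} \right\rceil
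\end{equation}
links, and leaks something to $t+1$ links.

This result optimizes only the first RGMW. For $n \leq m$, the parameters of an MRD code determine its other weights (see \cite{gorla}). For $n > m$ they do not, and codes with improved higher weights were studied in \cite{reducible, bartoli}. Those codes are $\F_{q^m}$-linear, so they leak $m$ symbols as soon as they leak one. Much larger weights follow from results on dimension expanders \cite{grx, reineke, jezernik}. However, the optimum in \cite{reineke} concerns algebraically closed fields, where even (\ref{eq known}) can be out of reach, and it gives no upper bound over finite fields.

In this work, we optimize the first $r$ RGMWs at once. Let $t_j$ be the largest number of links that always yield fewer than $j$ symbols of information. For $n \leq \ell \leq (m-1)n$ and $n$ large in terms of $q$, $m$ and $r$, we prove that the optimum over linear schemes is
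\begin{equation} \label{eq new}
t_j = jm - \left\lceil j\ell/n \right\rceil, \quad j = 1,2,\ldots,r.
\end{equation}
If the scheme must also correct $e$ errors and $\rho$ erasures, the same holds with $m-2e-\rho$ in place of $m$, both in the formula and in the range of $\ell$.

Section II recalls the model. In Section III, we describe weights through patterns of linear relations among the rows of codewords. In Section IV, we prove the upper bound in (\ref{eq new}), which needs no assumption on the size of $n$. In Section V, we build schemes that attain it and prove the main result, Theorem \ref{th main}. In Section VI, we show that (\ref{eq new}) can fail for $n$ of order $r^2m^2$, and we compare our schemes with earlier ones.

\section{Coset coding schemes and information leakage in linear network coding}

\subsection{Notation}

The letter $\F$ stands for any field, and $\F_q$ for the field of order $q$. A linear code is an $\F$-subspace $\cC \subseteq \F^{m \times n}$. Its dual $\cC^\perp$ is taken with respect to ${\rm Trace}(CD^T)$. The rank support of $\cC$ is the subspace of $\F^n$ spanned by the rows of all its matrices, and $\wt(\cC)$ is the dimension of this support. We will use that $\F_q^u$ has fewer than $4q^{v(u-v)}$ subspaces of dimension $v$.

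\subsection{Network model and coset coding schemes}

We follow \cite{source}. A linear coset coding scheme is given by a pair of linear codes $\cC_2 \subsetneqq \cC_1 \subseteq \F_q^{m \times n}$. The message is a uniformly distributed coset in $\cC_1/\cC_2$, and $\ell = \dim(\cC_1/\cC_2)$ is the information parameter. The source picks a uniform matrix $C$ in that coset and sends its $n$ columns as packets. An adversary on $\mu$ links observes $CB^T$, where $B \in \F_q^{\mu \times n}$ is arbitrary.

For an integer $s \geq 0$, we call the pair \emph{$s$-reliable} if all matrices in $\cC_1 \setminus \cC_2$ have rank larger than $s$. With $s = 2e+\rho$, this is the condition for universally correcting $e$ errors and $\rho$ erasures \cite{silva, similarities}. Every pair is $0$-reliable.

\subsection{Higher security parameters}

\begin{definition}[\textbf{RGMWs \cite[Theorem 2]{source}}]
For $1 \leq j \leq \ell$, the weight $d_{M,j}(\cC_1,\cC_2)$ is the minimum of $\wt(\cD)$ over the $j$-dimensional subspaces $\cD \subseteq \cC_1$ with $\cD \cap \cC_2 = \{0\}$. We write $d_{M,j}(\cC) = d_{M,j}(\cC,\{0\})$.
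\end{definition}

By \cite[Theorem 3]{source}, $d_{M,j}(\cC_2^\perp,\cC_1^\perp)$ is the least $\mu$ for which some observation $CB^T$ has mutual information at least $j$ with the message. Information is measured in $q$-ary symbols.

\begin{definition}[\textbf{Security parameters}]
The $j$-th security parameter of the pair is
$$ t_j = d_{M,j}(\cC_2^\perp,\cC_1^\perp) - 1. $$
\end{definition}

For given $q,m,n,s$ and $r$, we consider two problems on $s$-reliable pairs:
\begin{enumerate}
\item Given $\ell$, maximize $t_1, \ldots, t_r$.
\item Given lower bounds on $t_1, \ldots, t_r$, maximize $\ell$.
\end{enumerate}
The case $r=1$, $s=0$ is the one solved in \cite[Theorem 4]{source}.

\section{Relation patterns of matrix codes}

In this section, $\lambda$ is a real number with $1 \leq \lambda \leq m-1$.

An \emph{encoder} is a linear map $\phi : \cV \to \F^{m \times n}$ on a finite-dimensional space. It need not be injective. We write $\phi_i(v)$ for the $i$-th row of $\phi(v)$. For a subspace $\cW \subseteq \cV$, let $\Rel(\cW)$ be the kernel of
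$$ \cW^m \longrightarrow \F^n, \quad (w_1,\ldots,w_m) \mapsto \textstyle\sum_i \phi_i(w_i). $$
The image of this map is the rank support of $\phi(\cW)$. Hence
\begin{equation} \label{eq weight}
\wt(\phi(\cW)) = m \dim \cW - \dim \Rel(\cW).
\end{equation}

\begin{definition}[\textbf{Patterns and solutions}]
A pattern of size $j \geq 1$ is a pair $X = (\cW,\cR)$, where $\cW$ is a vector space of dimension $j$ and $\cR \subseteq \cW^m$ is a subspace. A solution of $X$ in $\phi$ is a linear map $y : \cW \to \cV$ such that $\sum_i \phi_i(y(w_i)) = 0$ for all $(w_1,\ldots,w_m) \in \cR$.
\end{definition}

\begin{definition}[\textbf{Excess}]
For a subspace $\cU \subseteq \cW$, put $\cR_\cU = \cR \cap \cU^m$ and
$$ \exc(\cU) = \dim \cR_\cU - \lambda \dim \cU. $$
Suppose that all nonzero proper subspaces of $\cW$ have negative excess. Then $X$ is called \emph{sparse} if $\exc(\cW) < 0$, \emph{minimal} if $\exc(\cW) \geq 0$, and \emph{critical} if $\exc(\cW) = 0$.
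\end{definition}

Patterns are representations of the Kronecker quiver with $m$ arrows, and critical patterns are stable in the sense of King \cite{king}. The patterns in the next lemma are of the tree type familiar in that theory (see \cite{weist}).

\begin{lemma}[\textbf{Largest sparse patterns}] \label{lem sparse}
Over any field and for every $j \geq 1$, there is a sparse pattern of size $j$ with $\dim \cR = \lceil \lambda j \rceil - 1$.
\end{lemma}
\begin{proof}
Take a basis $b_1,\ldots,b_j$ of $\cW$. Put $c_h = \lceil \lambda h \rceil - \lceil \lambda(h-1) \rceil$, so that $1 \leq c_h \leq m-1$. Define
\begin{align*}
\cR_0 &= \langle (b_h,b_{h-1}) \mid 2 \leq h \leq j \rangle \subseteq \cW^2, \\
\cW_i &= \langle b_h \mid c_h \geq i-1 \rangle, \quad 3 \leq i \leq m,
\end{align*}
and $\cR = \cR_0 \times \cW_3 \times \cdots \times \cW_m$. Its dimension is $j-1+\sum_h (c_h-1) = \lceil \lambda j \rceil - 1$.

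The leading index of a nonzero vector is the largest $h$ such that $b_h$ occurs in it. Let $I$ be the set of leading indices of a subspace $\cU \neq \{0\}$, so that $\#I = \dim \cU$. Then
$$ \textstyle\sum_{i \geq 3} \dim(\cW_i \cap \cU) \leq \sum_{h \in I} (c_h - 1). $$
A nonzero element of $\cR_0 \cap \cU^2$ is determined by its first component, whose leading index $h$ satisfies $h, h-1 \in I$. Split $I$ into maximal intervals $J$. It follows that $\dim(\cR_0 \cap \cU^2) \leq \sum_J (\#J - 1)$. Therefore
\begin{align*}
\dim \cR_\cU &\leq \textstyle\sum_J \big( \sum_{h \in J} c_h - 1 \big) \\
&\leq \textstyle\sum_J ( \lceil \lambda \#J \rceil - 1 ) < \lambda \dim \cU. \qedhere
\end{align*}
\end{proof}

Lemma \ref{lem sparse} will give our upper bound. It also shows that a construction only has to avoid critical patterns:

\begin{lemma}[\textbf{Reduction to critical patterns}] \label{lem critical}
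Let $\lambda = a/b$ in lowest terms, and let $R$ be a positive multiple of $b$. Assume that no critical pattern of size at most $R$ has a nonzero solution in $\phi$. Then $\phi$ is injective, and
$$ \wt(\phi(\cW)) > (m-\lambda) \dim \cW $$
for all $\cW \subseteq \cV$ with $1 \leq \dim \cW \leq R$.
\end{lemma}
\begin{proof}
Injectivity follows from the inequality in dimension $1$. Suppose that the inequality fails, and take a counterexample $\cW$ of least dimension. By (\ref{eq weight}), the pattern $(\cW,\Rel(\cW))$ is minimal, and the inclusion is a nonzero solution.

Among all minimal patterns of size at most $R$ that have a nonzero solution, choose $(\cW,\cR)$ with least $\eta = \exc(\cW)$. Call its size $j$ and the solution $y$. By assumption, $\eta > 0$. Also $\eta < 1$, since otherwise we could replace $\cR$ by one of its hyperplanes. Thus $b$ does not divide $j$.

Take $1 \leq j' < b$ with $b \mid j+j'$, so that $j+j' \leq R$. Let $(\cW',\cR')$ be the pattern of size $j'$ from Lemma \ref{lem sparse}. The number $\eta + \exc(\cW')$ is an integer in $(-1,1)$, so it is zero.

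We have $\dim \cR \geq j$ and $mj' - \dim \cR' > j'$. Hence the space of linear maps $\cR \to (\cW')^m/\cR'$ has dimension larger than $jj'$. We may therefore choose a linear map $\psi : \cR \to (\cW')^m$ that does not agree modulo $\cR'$ with the componentwise application of any linear map $\cW \to \cW'$. On $\cW \oplus \cW'$, consider the pattern
$$ \widetilde{\cR} = \{ (z, \psi(z) + z') \mid z \in \cR, \ z' \in \cR' \}. $$
The whole space has excess zero. Composing $y$ with the projection $\pi$ onto $\cW$ gives a solution.

Let $\cU$ be a nonzero subspace of least dimension with $\exc(\cU) \geq 0$. Put $\cU' = \cU \cap \cW'$, and let $\kappa$ be the codimension of $\pi(\widetilde{\cR}_\cU)$ in $\cR_{\pi(\cU)}$. The kernel of $\pi$ on $\widetilde{\cR}_\cU$ is $\cR'_{\cU'}$, so
$$ 0 \leq \exc(\cU) = \exc(\cU') + \exc(\pi(\cU)) - \kappa, $$
where the three excesses refer to $\widetilde{\cR}$, $\cR'$ and $\cR$, respectively. This forces $\pi(\cU) = \cW$, and then $\kappa = 0$ because $\eta < 1$.

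If $\cU' = \{0\}$, then $\cU$ is the graph of a linear map $\cW \to \cW'$, and $\kappa = 0$ contradicts the choice of $\psi$. Hence $\cU' \neq \{0\}$ and $\exc(\cU) < \eta$. But $(\cU,\widetilde{\cR}_\cU)$ is minimal, has size at most $R$, and has the nonzero solution $y \circ \pi$. This contradicts the choice of $\eta$.
\end{proof}

\section{A Singleton-type bound on all RGMWs}

For an encoder $\phi$ and $1 \leq j \leq \dim \cV$, let $\delta_j(\phi)$ be the minimum of $\wt(\phi(\cW))$ over the $j$-dimensional subspaces $\cW \subseteq \cV$.

Suppose that $\dim \cW = i$ and that the support of $\phi(\cW)$ lies in a space $\cL$ of dimension $\mu$. Reducing rows modulo $\cL$ gives an encoder $\overline{\phi} : \cV/\cW \to \F^{m \times (n-\mu)}$. Taking preimages of subspaces, we get
\begin{equation} \label{eq quotient}
\delta_{i+u}(\phi) \leq \mu + \delta_u(\overline{\phi}).
\end{equation}

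\begin{proposition} \label{prop bound}
Let $\phi : \cV \to \F^{m \times n}$ be an encoder with $m \geq 2$, and let $1 \leq j \leq \dim \cV$.
\begin{enumerate}
\item If $1 \leq \lambda \leq m-1$ and $\dim \cV \geq \lambda n$, then $\delta_j(\phi) \leq \lfloor (m-\lambda)j \rfloor + 1$.
\item If $\dim \cV > (m-1)n$, then $\delta_j(\phi) \leq j$.
\end{enumerate}
\end{proposition}
\begin{proof}
We prove item 1 by induction on $j$. Put $g(j) = \lfloor (m-\lambda)j \rfloor + 1$. We may assume that $g(j) < n$. Take the pattern $(\cW,\cR)$ of size $j$ from Lemma \ref{lem sparse}. Then $\cR$ has codimension $g(j)$ in $\cW^m$.

The solutions of this pattern are given by $n \dim \cR < \lambda jn$ homogeneous linear equations in $j \dim \cV \geq \lambda jn$ unknowns. So there is a solution $y \neq 0$. Let $\cU$ be its kernel, of dimension $u < j$. The support of $\phi(y(\cW))$ is a homomorphic image of $\cW^m/(\cR + \cU^m)$. If $u = 0$, we are done.

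If $u > 0$, sparsity gives $\dim(\cU^m/\cR_\cU) \geq g(u)$. Hence the support lies in a space of dimension exactly $\mu = g(j) - g(u)$. Since $m - \lambda \geq 1$, we have $\mu \geq j-u$. Since $\lambda \geq 1$, it follows that
$$ \dim(\cV/y(\cW)) \geq \lambda n - (j-u) \geq \lambda(n-\mu). $$
By induction and (\ref{eq quotient}), $\delta_j(\phi) \leq \mu + g(u) = g(j)$.

In item 2, we may assume that $j < n$. Some $v \neq 0$ satisfies $\phi_i(v) = 0$ for all $i \geq 2$, which settles $j = 1$. For $j > 1$, apply (\ref{eq quotient}) with $\cW = \langle v \rangle$ and $\mu = 1$. Induction applies because $\dim \cV - 1 > (m-1)(n-1)$.
\end{proof}

The next lemma shows that reliability costs $s$ rows.

\begin{lemma} \label{lem rows}
For an $s$-reliable pair with $s < m$, there is a linear code $\cD \subseteq \F^{(m-s) \times n}$ of dimension $\ell$ such that $d_{M,j}(\cC_2^\perp,\cC_1^\perp) \leq d_{M,j}(\cD)$ for all $j \leq \ell$.
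\end{lemma}
\begin{proof}
Let $\cU$ consist of the matrices that vanish outside their first $s$ rows. Reliability gives $\cC_1 \cap \cU = \cC_2 \cap \cU$. Taking duals, $\cC_1^\perp + \cU^\perp = \cC_2^\perp + \cU^\perp$, and so $\cC_2^\perp = \cC_1^\perp + (\cC_2^\perp \cap \cU^\perp)$. Choose a complement $\cD \subseteq \cU^\perp$ of $\cC_1^\perp$ in $\cC_2^\perp$, and delete its first $s$ rows, which are zero.
\end{proof}

Applying Proposition \ref{prop bound} to $\cD$ with $\lambda = \ell/n$, we obtain:

\begin{theorem}[\textbf{Singleton-type bound}] \label{th bound}
Over any field, an $s$-reliable pair with $n \leq \ell \leq (m-s-1)n$ satisfies
$$ t_j \leq j(m-s) - \left\lceil \frac{j\ell}{n} \right\rceil, \quad 1 \leq j \leq \ell. $$
\end{theorem}

\begin{remark}
For $j=1$ and $s=0$ this is Delsarte's bound \cite{delsarte}. The bound on higher weights in \cite[Theorem 5]{source} reads $t_j \leq n - \lceil (\ell-j+1)/m \rceil$. For fixed $m$, $j$ and $\ell/n$, that bound grows linearly in $n$, whereas ours is constant. Some restriction on $\ell$ is needed: for $s=0$ and $\ell \leq n/m$, one can have $t_j = jm-1$ for all $j$.
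\end{remark}

\section{Optimal linear coset coding schemes for short packets}

In Subsections V-A to V-C, we fix $s \geq 0$, a fraction $\lambda = a/b$ in lowest terms with $s+1 \leq \lambda \leq m-1$, and a positive multiple $R$ of $b$.

Two patterns are isomorphic if a linear bijection between their spaces $\cW$ matches their spaces $\cR$. Let $\cX$ contain one pattern from each isomorphism class of critical patterns over $\F_q$ of size at most $R$. If $s > 0$, let $\cZ$ be the set of patterns $(\F_q,\cR)$ with $\dim \cR = s$. If $s=0$, let $\cZ$ be empty. Counting subspaces gives
\begin{equation} \label{eq count}
\#(\cX \cup \cZ) \leq 8Rq^{R^2m^2/4}.
\end{equation}

\subsection{Coset coding schemes from matrix pencils}

A \emph{pencil} of size $k \times n$ is a tuple $P = (P_1,\ldots,P_m)$ of $k \times n$ matrices. It defines the encoder $\phi_P : \F^k \to \F^{m \times n}$ for which $\phi_P(v)$ has rows $vP_1, \ldots, vP_m$. For a pattern $X = (\cW,\cR)$, let $x_i : \cR \to \cW$ be the $i$-th projection, and define
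$$ P(X) = \textstyle\sum_{i} P_i \otimes x_i : \cR^n \longrightarrow \cW^k. $$
A linear map $y : \cW \to \F^k$ is the same as a linear form on $\cW^k$. It is a solution of $X$ exactly when this form vanishes on the image of $P(X)$. Hence $X$ has no nonzero solution in $\phi_P$ if, and only if, $P(X)$ is surjective.

\begin{definition}[\textbf{Good pencils}]
Let $P$ be a $k \times n$ pencil over $\F_q$ in which $sn$ row indices are marked, and let $P^\circ$ be the pencil formed by the marked rows. We call $P$ good if $P(X)$ is surjective for all $X \in \cX$ and $P^\circ(X)$ is bijective for all $X \in \cZ$.
\end{definition}

Block-diagonal sums of good pencils are good. A good pencil remains good if unmarked rows are deleted.

\begin{proposition} \label{prop scheme}
A good pencil of size $(sn+\ell) \times n$, with $\ell \geq 1$, yields an $s$-reliable pair with information parameter $\ell$ and $t_j \geq \lfloor (m-\lambda)j \rfloor$ for all $j \leq \min\{R,\ell\}$.
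\end{proposition}
\begin{proof}
Let $\cC_2^\perp$ be the image of $\phi_P$, and let $\cC_1^\perp$ be the image of the vectors supported on the marked indices. Since $d_{M,j}(\cC_2^\perp,\cC_1^\perp) \geq d_{M,j}(\cC_2^\perp)$, Lemma \ref{lem critical} gives the claims on $\ell$ and $t_j$.

Suppose that $s > 0$ and that $C \in \cC_1$ has rank at most $s$. Its columns form an element of $\cR^n$, for some $X = (\F_q,\cR) \in \cZ$. The image of this element under $P^\circ(X)$ lists the trace products of $C$ with the generators of $\cC_1^\perp$. These vanish, so $C = 0$.
\end{proof}

\subsection{Lengths divisible by $b$}

For a pencil of size $aD \times bD$ and a pattern with $\exc(\cW)=0$, the map $P(X)$ is given by a square matrix. Its determinant is a polynomial over $\F_q$ in the entries of $P$. The nonvanishing of such determinants for large $D$ is known from the theory of quivers \cite{crawley}, and effective bounds appear in \cite{derksen, belmans}. We include a proof, by the usual dimension count, to get a bound that does not depend on $m$.

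\begin{lemma} \label{lem det}
Let $X$ be a pattern of size $j$ over $\F_q$ with $\exc(\cW) = 0$ and $\exc(\cU) \leq 0$ for all $\cU \subseteq \cW$. If $D \geq j^2/4$, then $\det P(X)$ is a nonzero polynomial on the pencils of size $aD \times bD$.
\end{lemma}
\begin{proof}
We first check that the hypothesis persists over the algebraic closure $\overline{\F}_q$. We have
$$ \exc(\cU + \cU') + \exc(\cU \cap \cU') \geq \exc(\cU) + \exc(\cU'). $$
So the subspaces of maximum excess are closed under sums. The largest of them is fixed by the Frobenius map, and hence has a basis over $\F_q$. The maximum excess is thus still $0$.

We now work over $\overline{\F}_q$, by induction on $j$. Suppose that a nonzero proper subspace $\cU$ has excess $0$. Then $(\cU,\cR_\cU)$ and $(\cW/\cU,\cR/\cR_\cU)$ both satisfy the hypothesis. The matrix $P(X)$ is block triangular, with diagonal blocks given by these two patterns, and we are done.

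Otherwise, $\exc(\cU) \leq -1/b$ for every nonzero proper $\cU$. Fix $0 \leq u < j$. The linear maps $y : \cW \to \overline{\F}_q^{\,aD}$ with $u$-dimensional kernel form a variety of dimension at most $(j-u)(aD+u)$. If $y$ has kernel $\cU$, then the pencils in which $y$ is a solution form a linear space of codimension
\begin{align*}
bD \dim(\cR/\cR_\cU) &= (j-u)aD - bD \exc(\cU) \\
&\geq (j-u)(aD+u).
\end{align*}
Here we used $D \geq u(j-u)$ when $u>0$. So the pairs $(y,P)$ in which $y$ is a nonzero solution form a set whose dimension is at most that of the space of pencils. Each nonempty fibre over a pencil has positive dimension, since $y$ can be scaled. Therefore some pencil admits no nonzero solution, and its determinant is nonzero.
\end{proof}

\begin{proposition} \label{prop divisible}
For every integer $N \geq 7R^4m^2$, there is a good pencil of size $aN \times bN$.
\end{proposition}
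\begin{proof}
Put $D_0 = \lceil R^2/4 \rceil$ and $\nu_0 = 2R^2m^2$, and let $D \in \{D_0,D_0+1\}$. Consider pencils of size $aD \times bD$ with the first $sbD$ rows marked. For $X \in \cX$, the polynomial $\det P(X)$ is nonzero by Lemma \ref{lem det}. For $X \in \cZ$, a linear change of variables turns $\det P^\circ(X)$ into $\det(P_1^\circ | \cdots | P_s^\circ)$, which is also nonzero.

Each of these polynomials has degree at most $aDR \leq 2mR^4$. By (\ref{eq count}) and $m \geq 2$, their product has degree at most
$$ 16mR^5 q^{R^2m^2/4} \leq (Rm)^5 q^{R^2m^2/4} < q^{\nu_0}. $$
Hence, for each $\nu \geq \nu_0$, some pencil over $\F_{q^\nu}$ makes all of them nonzero. Replace each of its entries by the $\nu \times \nu$ matrix over $\F_q$ of multiplication by that entry. The bijections $P(X)$ and $P^\circ(X)$ are now simply regarded as $\F_q$-linear maps. We obtain a good pencil of size $aD\nu \times bD\nu$.

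Every $N \geq (2D_0+1)\nu_0 + D_0(D_0-1)$ can be written as $D_0\nu + (D_0+1)\nu'$ with $\nu,\nu' \geq \nu_0$. This threshold is at most $7R^4m^2$, so a block-diagonal sum of two pencils finishes the proof.
\end{proof}

\subsection{The remaining lengths}

Extension fields only gave pencils whose two sizes have ratio exactly $\lambda$. For the other lengths, we prescribe a suitable map for each pattern separately, and then interpolate all these maps by one pencil.

We use the density theorem \cite[Chapter XVII]{lang} in the following form. Let $M_1,\ldots,M_p$ be pairwise nonisomorphic finite-dimensional simple modules over an $\F_q$-algebra $\cA$. Then their endomorphism rings $E_i$ are finite fields, and $\cA \to \prod_i {\rm End}_{E_i}(M_i)$ is surjective. The last step below is the standard linearization of a rational expression as a Schur complement (see \cite{cohn}).

\begin{proposition} \label{prop all}
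There is an absolute constant $c_0$ such that a good pencil of size $\lfloor \lambda n \rfloor \times n$ exists for every $n \geq q^{c_0R^2m^2}$.
\end{proposition}
\begin{proof}
Let $n_1$ be the remainder of $n$ modulo $b$. By Proposition \ref{prop divisible}, we may assume that $n_1 > 0$. Put $k_1 = \lfloor \lambda n_1 \rfloor \geq sn_1$. Fix a good pencil $P$ of size $k_0 \times n_0$, where $k_0 = aN_0$, $n_0 = bN_0$ and $N_0 = 7R^4m^2$.

For $X = (\cW,\cR) \in \cX \cup \cZ$, define $S(X) : \cW^{k_0} \to \cR^{n_0}$ as follows. If $X \in \cX$, it is $P(X)^{-1}$. If $X \in \cZ$, it is the projection onto the marked coordinates followed by $P^\circ(X)^{-1}$. Denote its blocks by $\sigma_{vu} : \cW \to \cR$.

\emph{Step 1: Simple modules.} Let $\cA$ be the free $\F_q$-algebra on symbols $\varepsilon$, $x_i$ and $\sigma_{vu}$. It acts on the external direct sum $M_X = \cR \oplus \cW$. The symbol $\varepsilon$ acts as the projection onto $\cW$. The other symbols act as the maps of the same name, extended by zero on the other summand.

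A submodule has the form $\cR' \oplus \cU$, where $\cR' \subseteq \cR_\cU$ and $S(X)$ maps $\cU^{k_0}$ into $(\cR')^{n_0}$. If $\cU = \{0\}$, then $\cR' = \{0\}$. If $\cU = \cW$, then $\cR' = \cR$, because $S(X)$ is surjective. For $X \in \cZ$ there is no other choice of $\cU$. For $X \in \cX$, injectivity of $S(X)$ gives $\dim \cR' \geq \lambda \dim \cU$, and criticality again excludes other choices. Thus $M_X$ is simple.

An isomorphism of these modules induces an isomorphism of patterns. As $\lambda > s$, no pattern in $\cX$ is isomorphic to one in $\cZ$. Hence the modules $M_X$ are pairwise nonisomorphic.

\emph{Step 2: Interpolation.} The endomorphism field $E_X$ of $M_X$ preserves $\cR$ and $\cW$. The ratio $\dim \cR / \dim \cW$ is $\lambda$ for $X \in \cX$ and $s$ for $X \in \cZ$. So we can choose $E_X$-linear maps
$$ T(X) : \cR^{n_1} \longrightarrow \cW^{k_1} $$
that are surjective for $X \in \cX$, and whose first $sn_1$ components form a bijection for $X \in \cZ$. By the density theorem, each of the $k_1n_1$ blocks of $T(X)$ is given by one element of $\cA$, the same for all $X$.

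By (\ref{eq count}), the image of $\cA$ in $\prod_X {\rm End}(M_X)$ has dimension $H \leq q^{O(R^2m^2)}$. The span of the words of length at most $h$ grows strictly with $h$ until it fills this image. So the image has a basis of $H$ words of length less than $H$. A word with a nonzero component from $\cR$ to $\cW$ has, after deleting $\varepsilon$, the form
$$ x_{i_0} \sigma_{v_1u_1} x_{i_1} \cdots \sigma_{v_pu_p} x_{i_p}. $$
Consequently, omitting the argument $X$, we have for all $X$ a single expression
\begin{equation} \label{eq words}
T = A + \textstyle\sum B_0 S B_1 S \cdots S B_p.
\end{equation}
Here $A$ is a $k_1 \times n_1$ pencil that collects the words with $p=0$. The sum has at most $k_1n_1H$ terms, each with its own $1 \leq p < H$. The $B_h$ are pencils with one nonzero entry, which select the required blocks of $S$. Their sizes are $k_1 \times n_0$ for $h=0$, $k_0 \times n_1$ for $h=p$, and $k_0 \times n_0$ otherwise.

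\emph{Step 3: Linearization.} Take a variable $z \in \cR^{n_1}$. For each term of the sum in (\ref{eq words}), take new variables $z_1,\ldots,z_p \in \cR^{n_0}$, and put $z_{p+1} = z$. Let $Q$ be the pencil whose output consists of the first block
\begin{equation} \label{eq first}
Az + \textstyle\sum B_0z_1
\end{equation}
and, for each term, the blocks
\begin{equation} \label{eq others}
Pz_h - B_hz_{h+1}, \quad 1 \leq h \leq p.
\end{equation}
Mark the first $sn_1$ rows of (\ref{eq first}), and in each block (\ref{eq others}) the rows that are marked in $P$.

Let $X \in \cX$. For fixed $z$, the map from the new variables to the blocks (\ref{eq others}) is bijective, since it is block triangular with diagonal blocks $P(X)$. These blocks vanish exactly when $z_h = SB_hz_{h+1}$ for all $h$, and then (\ref{eq first}) equals $T(X)z$. Hence $Q(X)$ is surjective. For $X \in \cZ$, the same argument on the marked rows shows that $Q^\circ(X)$ is bijective.

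Thus $Q$ is good. Its size is $(aN'+k_1) \times (bN'+n_1)$, where $N' \leq k_1n_1H^2N_0 \leq q^{O(R^2m^2)}$. For a suitable $c_0$, the integer $N = (n-n_1)/b - N'$ is at least $N_0$. The block-diagonal sum of $Q$ and a good $aN \times bN$ pencil has the required size.
\end{proof}

\subsection{The optimal parameters}

We can now solve both problems of Subsection II-C for large $n$.

\begin{theorem}[\textbf{Optimal schemes}] \label{th main}
There is an absolute constant $c$ such that the following hold for every finite field $\F_q$ and all integers $r \geq 1$, $s \geq 0$, $m \geq s+2$ and $n \geq q^{cr^2m^2}$:
\begin{enumerate}
\item
For every integer $\ell$ with $n \leq \ell \leq (m-s-1)n$, there is an $s$-reliable pair in $\F_q^{m \times n}$ with information parameter $\ell$ and
$$ t_j = j(m-s) - \left\lceil \frac{j\ell}{n} \right\rceil, \quad j = 1,2,\ldots,r. $$
No $s$-reliable pair with this $\ell$ exceeds any of these values.
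\item
Let $\tau_1,\ldots,\tau_r$ be nonnegative integers such that $\theta = \max_j \tau_j/j$ lies in $[1,m-s-1]$. The largest information parameter of an $s$-reliable pair in $\F_q^{m \times n}$ with $t_j \geq \tau_j$ for all $j \leq r$ is
$$ \ell = \lfloor (m-s-\theta)n \rfloor. $$
\end{enumerate}
In item 2, the hypothesis on $n$ may be replaced by $n \geq 112r^5m^2$ if $\theta n$ is an integer, and by $n \geq 7r^4m^2$ if $\theta$ is an integer.
\end{theorem}
\begin{proof}
We begin with existence in item 2. Write $\lambda = m-\theta = a/b$ in lowest terms. Then $b \leq r$ and $s+1 \leq \lambda \leq m-1$. Put $R = b\lceil r/b \rceil < 2r$ and $c = 4c_0$. Proposition \ref{prop all} gives a good pencil of size $\lfloor \lambda n \rfloor \times n$. If $\theta n$ is an integer, then $b$ divides $n$, and Proposition \ref{prop divisible} gives such a pencil as soon as $n \geq 7bR^4m^2$. This covers the two polynomial hypotheses, since $b=1$ and $R=r$ when $\theta$ is an integer. By Proposition \ref{prop scheme}, we get an $s$-reliable pair with $\ell = \lfloor \lambda n \rfloor - sn$ and $t_j \geq \lfloor \theta j \rfloor \geq \tau_j$.

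For the converse, consider an $s$-reliable pair with $\ell > (m-s-\theta)n$. Take $j$ with $\tau_j = \theta j$, and take the code $\cD$ from Lemma \ref{lem rows}. If $\theta > 1$, choose a real number $\lambda'$ with
$$ m-s-\theta < \lambda' \leq \min\{\ell/n, \, m-s-1\}. $$
Item 1 of Proposition \ref{prop bound} gives $d_{M,j}(\cD) \leq \lfloor (m-s-\lambda')j \rfloor + 1 \leq \tau_j$. If $\theta = 1$, item 2 of that proposition gives the same bound. In both cases $t_j < \tau_j$.

For item 1, put $\tau_j = \lfloor j(m-s-\ell/n) \rfloor$. Then $1 \leq \theta \leq m-s-\ell/n$, so the pencil above has at least $sn+\ell$ rows. Delete unmarked rows until $sn+\ell$ remain. Proposition \ref{prop scheme} gives $t_j \geq \tau_j$, and Theorem \ref{th bound} gives $t_j \leq \tau_j$ for every $s$-reliable pair with this $\ell$.
\end{proof}

Taking $\tau_j = jt$ in item 2 and using Theorem \ref{th bound}, we find the least possible leakage at the maximum information rate.

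\begin{corollary}[\textbf{One symbol for every $t$ links}] \label{cor main}
Let $1 \leq t \leq m-s-1$ and $n \geq 7r^4m^2$. Over every finite field, there is an $s$-reliable pair with $\ell = (m-s-t)n$ whose worst-case leakage to $\mu$ links is exactly
$$ \left\lfloor \frac{\mu-1}{t} \right\rfloor $$
symbols, for all $1 \leq \mu \leq rt$. No $s$-reliable pair with this $\ell$ has smaller worst-case leakage for any such $\mu$.
\end{corollary}

\begin{remark}
For $s=0$, these pairs have $\cC_1 = \F_q^{m \times n}$ and the same $\ell$ and $t$ as those in \cite[Theorem 4, item 2]{source}. These two parameters alone allow much larger leakage. If $m$ divides $n$, they are attained by cartesian products of $m \times m$ MRD codes \cite{silva}, which leak at least $m(\mu-t)$ symbols when $t \leq \mu \leq m$.
\end{remark}

\section{Range of validity and relation with dimension expanders}

In this section, $s = 0$ and $\cC_1 = \F^{m \times n}$. Thus $t_j + 1 = d_{M,j}(\cD)$, where $\cD = \cC_2^\perp$ has dimension $\ell$.

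\subsection{The number of packets must be large}

Formula (\ref{eq known}) holds for all $n$, but (\ref{eq new}) does not. The next theorem finds the order of the loss. Its second item is the standard first-moment estimate for dimension expanders (compare \cite{grx, jezernik}).

\begin{theorem}[\textbf{Second-order bounds}] \label{th second}
Let $n \leq \ell \leq (m-2)n$. Put $\lambda = \ell/n$, $\theta = m-\lambda$ and $\Delta = \lambda\theta-1$. Then:
\begin{enumerate}
\item Every $\ell$-dimensional code $\cD \subseteq \F_q^{m \times n}$ satisfies
$$ d_{M,j}(\cD) \leq \theta j + 2 - \lfloor j^2/4 \rfloor \Delta/n $$
for all $1 \leq j \leq n/(2m)$.
\item Some such code satisfies $d_{M,j}(\cD) > \theta j - 12j^2\Delta/n$ for all these $j$.
\end{enumerate}
\end{theorem}
\begin{proof}
Note that $\theta \geq 2$ and $\Delta \geq 1$. In item 1, the case $j=1$ follows from Proposition \ref{prop bound}. For $j \geq 2$, put $i = \lceil j/2 \rceil$ and $u = \lfloor j/2 \rfloor$. By the same proposition, some $i$-dimensional subcode is supported in a space of dimension $\mu = \lfloor \theta i \rfloor + 1$. We have
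$$ \ell - i \geq \lambda(n-\mu) + \Delta i \geq \lambda'(n-\mu), $$
where $\lambda' = \lambda + \Delta i/n \leq \lambda + \theta/2 \leq m-1$. Applying the proposition to the quotient encoder and using (\ref{eq quotient}), we get
$$ d_{M,j}(\cD) \leq (\theta i + 1) + (\theta - \Delta i/n)u + 1, $$
which is the claim.

For item 2, choose an encoder $\phi : \F_q^\ell \to \F_q^{m \times n}$ uniformly at random. Let $\mu = \lfloor \theta j - 12j^2\Delta/n \rfloor$, which we may assume nonnegative, and let $x = \theta j - \mu$. Consider the pairs $(\cW,\cL)$ of dimensions $j$ and $\mu$ such that $\phi(\cW)$ is supported in $\cL$. Their expected number is less than $16q^E$, where
\begin{align*}
E &= j(\ell-j) - (mj-\mu)(n-\mu) \\
&= \Delta j^2 - x(n - \theta j + \lambda j + x) \\
&\leq \Delta j^2 - xn/2 \leq -5j^2.
\end{align*}
The encoder fails to be injective with probability at most $q^{\ell-mn} \leq 1/4$. Since $1/4 + \sum_{j \geq 1} 16 \cdot 2^{-5j^2} < 1$, the image of some $\phi$ is the desired code.
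\end{proof}

By item 1, the value (\ref{eq new}) cannot be attained at $j=r$ when $2mr \leq n \leq \lfloor r^2/4 \rfloor \Delta/2$. For even $m \geq 4$ and $t = m/2$, we have $\Delta = m^2/4-1$. Hence, for $r \geq 2$ and large $rm$, the threshold in Corollary \ref{cor main} must have order at least $r^2m^2$. In particular, its dependence on $m$ is optimal.

We have not determined the best exponent of $r$, which lies between $2$ and $4$. We also do not know whether a polynomial threshold suffices for every $\ell$ in Theorem \ref{th main}.

\subsection{Comparison with random and generic codes}

The rows of an encoder are $m$ linear maps $\phi_i$, and $\wt(\phi(\cW)) = \dim \sum_i \phi_i(\cW)$. So a code with large weights is an unbalanced dimension expander of degree $m$. Explicit expanders were built in \cite{grx}. The best expansion over algebraically closed fields was found in \cite{reineke}, and random expanders over finite fields were compared with it in \cite{jezernik}.

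For large $n$, the counting argument in Theorem \ref{th second} comes within one link of (\ref{eq new}). It reaches (\ref{eq new}) when the fractional part of each $\theta j$ is at least $12j^2\Delta/n$. This condition fails at the maximum information parameters of Theorem \ref{th main}, item 2. At the parameters of Corollary \ref{cor main} it fails for every $j$, including $j=1$.

At the latter parameters, our codes are strictly better than every code over an algebraically closed field. Over such a field, the matrices of rank at most $t$ form a cone of codimension $(m-t)(n-t)$, for $t \leq n$. Thus every encoder with $\dim \cV \geq (m-t)n$ has $\delta_1 \leq t$. This hypothesis passes to the quotient in (\ref{eq quotient}) with $i=1$ and $\mu=t$, so $\delta_j \leq jt$ for all $j$. Over every finite field, Corollary \ref{cor main} gives $d_{M,j} = jt+1$ for all $j \leq r$ once $n \geq 7r^4m^2$, and Theorem \ref{th bound} shows that no field allows more.

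\end{document}
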